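# Equilibrium Verification in Multi-Stage Auctions and Contests without Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We verify approximate equilibria in multi-stage games with continuous signal and action spaces when utilities, signals, and strategies may be discontinuous. The known guarantee for simulation-based verification, due to Pieroth, Kohring, and Bichler, is asymptotic, covers only pure Lipschitz deviations, and needs continuity assumptions that auctions violate. We show that measurability suffices once the action grid is randomized. In every game, the verifier then satisfies an explicit finite-sample bound and converges to the utility loss over all deviations with densities. We determine exactly how fast the sample size must grow for this. The limit is the loss over *all* deviations in a class that contains the games of the earlier theorem as well as discontinuous auctions, contests, and Bertrand competitions. Finally, consider sequential auctions with independent private values, arbitrary strategies, and any fixed number of stages. We certify the full loss to accuracy $\varepsilon$ from $\tilde O(\varepsilon^{-2})$ samples of the prior, which is optimal up to logarithmic factors.

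**Key words:** Nash equilibrium, verification, auctions, contests

## 1. Introduction

Many markets unfold in stages. Identical lots are sold one after another, contestants pass through qualifying rounds, and firms answer the prices of their rivals. Equilibria of these games can seldom be written down, so analysts increasingly compute candidates numerically. A candidate is useful only if one can check that no player gains much by deviating.

Pieroth, Kohring, and Bichler (2023), henceforth PKB, proposed a general verifier for this task. It discretizes one player's signals and actions at resolution $D$, simulates $M$ game trees, and finds the best step function by backward induction. Their main theorem states that its output $\ell^{\rm ver}$ satisfies
$$\lim_{D\to\infty}\lim_{M\to\infty}\ell^{\rm ver}\ \ge\ \ell^{\rm Lip,p}\quad\text{almost surely},\tag{1}$$
where $\ell^{\rm Lip,p}$ is the supremum of the gains from pure Lipschitz deviations. It assumes that the utility is continuous and that signals, nature, and the opponents' strategies are Lipschitz.

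These assumptions fail when the highest bid wins an indivisible object. Moreover, (1) does not address discontinuous deviations, does not relate $M$ to $D$, and gives no bound for a finite run.

### 1.1. Contributions

Our first contribution removes the continuity assumptions (Theorem 5.1). We draw one action uniformly from each grid cell and leave the verifier otherwise unchanged. In every measurable game with $T$ stages, its output falls short of the gain from deviations of regularity $L$ by at most $O(LT/D+M^{-1/2})$, at fixed confidence. No regularity constant of the game enters. The output converges to the loss over all deviations with densities. This holds for every game if and only if $M/(D^d\ln D)\to\infty$, where $d$ is the total dimension of the player's observations.

Second, we give a condition under which the limit is the full utility loss (Theorem 5.2). It allows jumps and ties, and it follows from the assumptions of PKB. The conclusion also holds for their original grid. Thus (1) becomes an equality, with all measurable deviations on the right-hand side, in a larger class of games.

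Third, we give a finite-sample certificate for the full loss in sequential auctions with independent private values (Theorem 6.1). Priors and strategies are arbitrary. The main step is an exact sampler for the bidders' posterior. Its expected cost is less than one prior draw per bidder, although it conditions on events that can be arbitrarily unlikely.

## 2. Related Work

We discuss equilibrium verification, approximation in partially observed control, and nested simulation.

### 2.1. Verifying equilibrium

Bosshard et al. (2020) verify equilibria of single-stage auctions with independent priors. Balcan et al. (2019) and Fu and Lin (2020) estimate deviation utilities in single-stage auctions from samples. Pieroth and Sandholm (2024) prove finite-sample bounds for several single-stage formats and allow interdependent priors. They assume bounded densities and bi-Lipschitz strategies, and they note that the PKB theorem does not directly apply to auctions.

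For several stages, Thoma et al. (2023) verify the stronger notion of approximate perfect Bayesian equilibrium. Their theorem concerns auctions with independent types and piecewise constant strategies, and its bound involves exact expected utilities. Ganzfried (2026) certifies best responses in explicitly given games with finitely many types and actions.

### 2.2. Approximation in partially observed control

A best response solves a partially observed control problem. Saldi et al. (2014) and Kara et al. (2024) study quantization of such problems under continuity assumptions. Reusing simulated trees for all policies, with a union bound over policies, goes back to Kearns et al. (1999). Lemma B.1 is their argument.

The idea of placing regularity on the benchmark instead of the payoff comes from bandits with continuous actions (Krishnamurthy et al. 2019, Zhu and Mineiro 2022). So does the comparison of randomly sampled actions with a quantile (Chaudhuri and Kalyanakrishnan 2018). Lemma B.2 carries these ideas to several stages with hidden states.

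### 2.3. Nested simulation

Multilevel Monte Carlo (Giles 2008) has been applied recursively to nested expectations and Bellman equations (Syed and Wang 2023, Beck et al. 2023, Şen et al. 2026). We borrow this technique. These works assume a simulator for conditional distributions, which we have to construct.

In summary, the verification guarantees known to us require a single stage, a finite game, a special form of strategies, or continuity.

## 3. The Model

We consider multi-stage games with perfect recall (Myerson and Reny 2020) whose signals and actions lie in bounded boxes. Fix a profile $\beta$ and a player $i$. After rescaling and merging the stages in which $i$ does not move, the player faces the following problem.

**Definition 3.1 (Deviation problem).** There are $T$ stages and Polish state spaces $X_1,\dots,X_{T+1}$.

1. The hidden state $x_1$ has law $P_0$.
2. In stage $t$, the player observes $o_t=O_t(x_t)\in[0,1]^{d_t}$ and chooses $a_t\in A_t=[0,1]^{k_t}$, where $d_t\ge0$ and $k_t\ge1$.
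3. The next state has law $P_t(\cdot\mid x_t,a_t)$.
4. The utility is $U(x_{T+1})\in[0,1]$.

All maps and kernels are Borel. We write $d=\sum_t d_t$ and $k=\sum_t k_t$.

The kernels combine nature with $\beta_{-i}$. The state can be the history so far, and it may also contain the opponents' simultaneous moves. The player's signal is $s_t=(o_1,a_1,\dots,a_{t-1},o_t)$. A strategy $\pi$ consists of Borel kernels $\pi_t(\cdot\mid s_t)$ and has ex-ante utility $J(\pi)$.

We use the maximum norm on boxes. Lebesgue measure is $\lambda$, and $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$.

## 4. Evaluation Metrics

The *utility loss* is
$$\ell=\sup_\pi J(\pi)-J(\beta_i).$$
The profile is an $\varepsilon$-Nash equilibrium exactly when this is at most $\varepsilon$ for each player.

A strategy *has a density* in stage $t$ if $\pi_t(da\mid s)=\rho_t(a\mid s)\,da$ for a Borel function $\rho_t$. Restricting the supremum to strategies with densities in all stages defines $\ell^{\rm ac}$. Every strategy enters this class after an arbitrarily small uniform tremble.

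For $L\ge1$, call a strategy *$L$-regular* if it has densities bounded by $L$ and
$$\mathrm{TV}\big(\pi_t(\cdot\mid s),\pi_t(\cdot\mid s')\big)\le L\|s-s'\|\quad\text{for all }t,s,s'.$$
Truncated Gaussian policies with a Lipschitz mean and fixed variance are examples. Restricting the supremum to this class defines $\ell^L$. Clearly $\ell^L\le\ell^{\rm ac}\le\ell$ and $\ell^{\rm Lip,p}\le\ell$.

## 5. Verification in Settings without Continuity

Divide each coordinate of the observation and action boxes into $D\ge2$ equal intervals. A *menu* for stage $t$ contains one point from the closure of each action cell. For *random menus*, all these points are independent and uniform in their cells. The regular grid of PKB is one deterministic choice.

A *step strategy* selects a menu entry as a function of the observation cells seen so far. The verifier finds the step strategy with the best average utility on $M$ simulated trees and subtracts an estimate of $J(\beta_i)$. Appendix A gives the details, and Appendix B contains the proofs for this section.

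**Theorem 5.1.** *Consider any deviation problem, and run the verifier with random menus.*

*(a) For all $L\ge1$ and $z>0$, with probability at least $1-5e^{-z}$,*
$$\ell^L-\frac{2L(T+z)}{D}-\sqrt{\frac{2z}{M}}\ \le\ \ell^{\rm ver}\ \le\ \ell^{\rm ac}+\sqrt{\frac{2(kD^d\ln D+z)}{M}}.$$

*(b) We have $\sup_L\ell^L=\ell^{\rm ac}$. Let $D\to\infty$ and $M=M_D$. If $M_D/\ln D\to\infty$, then $\liminf\ell^{\rm ver}\ge\ell^{\rm ac}$ almost surely. If*
$$\frac{M_D}{D^d\ln D}\to\infty,\tag{2}$$
*then $\ell^{\rm ver}\to\ell^{\rm ac}$ almost surely.*

*(c) For all $T$, $(d_t)$, and $(k_t)$, there is a deviation problem with $\ell=\ell^{\rm ac}=0$ in which $\ell^{\rm ver}\to0$ in probability only if (2) holds.*

The first inequality in (a) protects against accepting a bad profile. It does not depend on the dimensions.

Some condition is needed to pass from $\ell^{\rm ac}$ to $\ell$. As PKB observe, the utility could be one at a single action and zero elsewhere, and a verifier would miss that action. We therefore ask that every action can be imitated by trembling.

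**Assumption 5.1.** The maps $O_t$ and $U$ are continuous, and each stage $t$ satisfies the following.

(i) For every $x$ and $\lambda$-almost every $a$, the kernel $P_t$ is weakly continuous at $(x,a)$.

(ii) There are jointly Borel probability densities $\varphi_n(\cdot\mid a)$ on $A_t$, supported within distance $1/n$ of $a$, such that for all $(x,a)$,
$$P_t^n(\cdot\mid x,a):=\int P_t(\cdot\mid x,a')\,\varphi_n(a'\mid a)\,da'\ \longrightarrow\ P_t(\cdot\mid x,a)\quad\text{weakly}.$$
For $t=T$, it suffices that $\liminf_n\int U\,dP_T^n(\cdot\mid x,a)\ge\int U\,dP_T(\cdot\mid x,a)$.

Observations and utility can be stored as coordinates of the state, so the substance lies in (i) and (ii). The initial law $P_0$ is unrestricted. Condition (ii) is close in spirit to payoff security (Reny 1999).

**Theorem 5.2.** *Under Assumption 5.1, $\ell^{\rm ac}=\ell$. Moreover, for random menus and for every deterministic sequence of menus,*
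$$\lim_{D\to\infty}\lim_{M\to\infty}\ell^{\rm ver}=\ell\quad\text{almost surely},$$
*and $\ell^{\rm ver}\to\ell$ almost surely under (2).*

Two kinds of stages cover most applications. Call $t$ a *threshold stage* if $k_t=1$ and
$$P_t(\cdot\mid x,a)=\begin{cases}P^+(\cdot\mid x,a),&a>y(x),\\ \theta P^+(\cdot\mid x,a)+(1-\theta)P^-(\cdot\mid x,a),&a=y(x),\\ P^-(\cdot\mid x,a),&a<y(x),\end{cases}$$
where $P^\pm$ are weakly continuous, $y:X_t\to(0,1)$ is continuous, and $\theta\in[0,1]$ is constant. Typically $y(x)$ is the bid to beat. Its distribution may have atoms.

**Proposition 5.1.** *Conditions (i) and (ii) hold in every stage with a weakly continuous kernel and in every threshold stage. In particular, the assumptions of PKB imply Assumption 5.1.*

One might hope for a finite-sample bound on $\ell$ itself. The next example rules this out, even under the assumptions of PKB. Its argument is classical in classification (Devroye 1982, Barber 2020).

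Nature draws an observation $o\in[0,1]$ and a hidden bit $\omega$, and the candidate strategy is $a=1/2$. The utility is either $1-|a-\omega|$ or $(1-a)\mathbf 1\{a\ge\omega/2\}$. The first game satisfies the assumptions of PKB. The second is a first-price auction with possibly correlated types.

**Proposition 5.2.** *In either game, suppose that a procedure sees almost surely finitely many draws of $(o,\omega)$ and outputs $B$ with $\mathbb P(B\ge\ell)\ge1-\delta$ under every prior. If $o$ is uniform and $\omega$ is an independent fair bit, then $\ell=0$ but $\mathbb P(B\ge1/4)\ge1-\delta$.*

## 6. Applications

We now turn to the three families of games studied by PKB. Whenever we use a threshold stage, ties involving $i$ are resolved by a coin of fixed bias, and the opposing bids lie in the interior of $i$'s action interval. The latter can be arranged by widening that interval. Widening can only increase $\ell$, so the limit remains an upper bound on the original loss.

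### 6.1. Sequential Auctions

There are $T$ objects and $N>T$ bidders with unit demand (Milgrom and Weber 2000). Each stage sells one object at the first or second price. The winner and the winning bid are announced, and the winner leaves. Losing bids stay private.

#### 6.1.1. Interdependent priors

Until $i$ wins, the opponents behave as they would if $i$ abstained. Let $x_1$ contain $i$'s observation, $i$'s value, and the entire course of this auction among the opponents. Later states also record whether, when, and at what price $i$ has won.

Every stage is then a threshold stage. If the winner's utility is bounded and continuous in value and price, Theorem 5.2 applies to every joint prior and all measurable strategies.

#### 6.1.2. Independent private values

Now let the types $v_j$ be independent, with arbitrary distributions on Polish spaces. Bids lie in $[0,1]$, and ties go to the bidder with the higher index. No widening is needed here. Winning in stage $t$ at price $p$ gives $i$ the utility $w_t(v_i,p)\in[-1,1]$, which is Borel and continuous in $p$. This allows risk aversion and discounting. Never winning gives zero.

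A *seed* $\xi_j$ consists of bidder $j$'s type and private random numbers. One *draw* generates a fresh seed and evaluates its bids along given announcements. Priors and strategies are accessed only through draws.

**Theorem 6.1.** *For every integer $n\ge1$, there is an estimator $\hat\ell$ such that, for all independent priors and all measurable strategy profiles,*
$$\big(\mathbb E(\hat\ell-\ell)^2\big)^{1/2}\le2(12n)^T2^{-n/2},\qquad \mathbb E[\text{draws}]\le2N(4n)^T2^n.$$
*Hence, for $\varepsilon\le1/12$ and $\delta\le1/4$, accuracy $\varepsilon$ with probability $1-\delta$ is attained with*
$$O_T\big(N\varepsilon^{-2}\log^{3T}(1/\varepsilon)\log(1/\delta)\big)$$
*expected draws. Every estimator with this guarantee needs $\Omega(\varepsilon^{-2}\log(1/\delta))$ expected draws on some instance.*

The proof is in Appendix C. By Proposition 5.2, independence cannot be dropped even for $T=1$.

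### 6.2. Elimination Contest

The first round is an all-pay auction within groups of two. Let $x_1$ contain the types, the opponents' first bids, and the winner of the other group. This round is a threshold stage if the other finalist's second-round strategy is weakly continuous in its signal.

In the final, effort $a$ against effort $y\ge0$ earns the share $a/(a+y)$ of a nonnegative prize, with $0/0=1/2$. Let utility be continuous and nondecreasing in the net payoff. It is continuous for $a>0$, which gives (i). At the only discontinuity, $a=y=0$, a tremble raises the share to one. This gives the last-stage form of (ii), so Theorem 5.2 applies.

### 6.3. Stackelberg Bertrand Competition

The follower faces a threshold stage whose threshold is the leader's price. This holds for every measurable strategy of the leader.

For the leader, suppose that the follower's price distribution is atomless and weakly continuous in its signal. Ties then have probability zero, and the kernel is weakly continuous by the continuous mapping theorem. Theorem 5.2 applies in both cases.

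## 7. Conclusions

Simulation-based verification does not require a continuous game. With random menus, the verifier has a finite-sample guarantee and an exact limit in every measurable game. Under Assumption 5.1, that limit is the true utility loss. Finite certificates for the true loss need more structure, and sequential auctions with independent private values provide it.

The bounds on the cost of both procedures grow exponentially with the number of stages. Theorem 6.1 also does not cover auctions that announce losing bids, since opponents can then react to a deviation.

## Appendix A. Verification Procedure

Write $\alpha=(\alpha_{t,j})$ for the menus, where $j$ indexes the $D^{k_t}$ action cells $B_{t,j}$. A step strategy $g$ maps each sequence $c=(c_1,\dots,c_t)$ of observation cells to an index $g_t(c)$ and plays $\alpha_{t,g_t(c)}$. Dependence on earlier own actions adds nothing, because these are functions of $c$. The logarithm of the number of step strategies is at most
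$$H=kD^d\ln D.$$
Let $J(g,\alpha)$ be the utility of $g$, and put $V(\alpha)=\max_gJ(g,\alpha)$.

Given $\alpha$, simulate $M$ independent trees. The root has state $x_1\sim P_0$. A stage-$t$ node with state $x$ has one child for each $j$. Conditionally on the earlier levels, that child's state has law $P_t(\cdot\mid x,\alpha_{t,j})$. Draws within a level may share random numbers.

Each $g$ selects one leaf of each tree, and the utility at that leaf has mean $J(g,\alpha)$. Let $\hat J(g)$ be its average over the trees. Let $\hat J(\beta_i)$ be the average utility in $M$ independent plays of $\beta$. The output is
$$\ell^{\rm ver}=\max_g\hat J(g)-\hat J(\beta_i).$$
As in PKB, backward induction over sequences of cells and indices computes the maximum.

## Appendix B. Proof of the Verifier Convergence Theorems

We begin with five auxiliary results. The first four need no assumption on the game.

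**Lemma B.1.** *For any menus, with probability at least $1-4e^{-z}$,*
$$-\sqrt{2z/M}\ \le\ \ell^{\rm ver}-\big(V(\alpha)-J(\beta_i)\big)\ \le\ \sqrt{2(H+z)/M}.$$

*Proof.* Condition on $\alpha$, and let $g^*$ attain $V(\alpha)$. By Hoeffding's inequality, each of
$$J(g^*,\alpha)-\hat J(g^*),\qquad \hat J(\beta_i)-J(\beta_i),\qquad J(\beta_i)-\hat J(\beta_i)$$
exceeds $\sqrt{z/(2M)}$ with probability at most $e^{-z}$. By a union bound, $\max_g(\hat J(g)-J(g,\alpha))$ exceeds $\sqrt{(H+z)/(2M)}$ with probability at most $e^{-z}$. Outside these four events, both inequalities hold. ∎

**Lemma B.2.** *For random menus, with probability at least $1-e^{-z}$,*
$$V(\alpha)-J(\beta_i)\ge\ell^L-2L(T+z)/D.$$

*Proof.* Fix an $L$-regular $\pi$. We construct $g_1,\dots,g_T$ in this order, with $g_t$ depending only on the first $t$ menus. Let $\pi^{(t)}$ follow $g$ through stage $t$ and $\pi$ afterwards.

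Condition on the first $t-1$ menus. Let $p_c$ be the probability of $c=(c_1,\dots,c_t)$ under $\pi^{(t-1)}$, and discard sequences with $p_c=0$. The sequence $c$ determines the player's earlier actions. Let $s_c$ be the signal formed from these actions and the cell centers. Let $f_c(a)\in[0,1]$ be the expected utility, conditional on $c$, of playing $a$ now and following $\pi$ afterwards. None of these objects depends on the stage-$t$ menu.

Let $g_t(c)$ be the first index that maximizes $f_c(\alpha_{t,j})$, and put
$$m_c=\max_jf_c(\alpha_{t,j}),\qquad G_c=\lambda\{f_c>m_c\},\qquad\Gamma_t=\sum_cp_cG_c.$$
Replacing $\pi_t(\cdot\mid s_t)$ by $\pi_t(\cdot\mid s_c)$ changes the utility by at most $L/(2D)$. The density bound gives $\int f_c\,d\pi_t(\cdot\mid s_c)\le m_c+LG_c$. Since $J(\pi^{(t)})=\sum_cp_cm_c$,
$$J(\pi^{(t-1)})\le J(\pi^{(t)})+\frac L{2D}+L\Gamma_t.\tag{3}$$

To bound $G_c$, fix $r\in(0,1)$ and let $q=\sup\{u:\lambda\{f_c>u\}>r\}$. Then $\lambda\{f_c>q\}\le r$, while $E=\{f_c\ge q\}$ has measure at least $r$. If $G_c>r$, the menu must miss $E$. Therefore
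$$\mathbb P(G_c>r)\le\prod_j\big(1-D^{k_t}\lambda(E\cap B_{t,j})\big)\le e^{-Dr}.$$
It follows that $\mathbb Ee^{DG_c/2}\le2$. By convexity, $\mathbb Ee^{D\Gamma_t/2}\le2$, still conditionally on the earlier menus. Iterating gives $\mathbb E\exp(\frac D2\sum_t\Gamma_t)\le2^T$.

By Markov's inequality, $\sum_t\Gamma_t\le2(T\ln2+z)/D$ with probability at least $1-e^{-z}$. Summing (3) and using $\frac12+2\ln2<2$, we obtain
$$\mathbb P\big(V(\alpha)\ge J(\pi)-2L(T+z)/D\big)\ge1-e^{-z}.$$
Finally, let $J(\pi)$ increase to its supremum over $L$-regular strategies. The events decrease, so the bound passes to the limit. ∎

**Lemma B.3.** *For random menus, $V(\alpha)-J(\beta_i)\le\ell^{\rm ac}$ almost surely.*

*Proof.* Fix $g$ and boxes $E_{t,j}\subset B_{t,j}$ of positive volume. Draw $\alpha$ uniformly from $\prod_{t,j}E_{t,j}$. The play before the action in stage $t$ is independent of the stage-$t$ menu. Hence the average of $J(g,\alpha)$ is the utility of the strategy that plays uniformly on $E_{t,g_t(c)}$.

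That strategy has densities, so the average is at most $\ell^{\rm ac}+J(\beta_i)$. By Lebesgue's differentiation theorem, $J(g,\alpha)$ satisfies the same bound for almost every $\alpha$. There are only finitely many $g$. ∎

**Lemma B.4.** *Let $\pi$ have densities in a set $I$ of stages, and let $\eta>0$. There is a strategy $\pi'$ that agrees with $\pi$ outside $I$, has densities on $I$ that are jointly Lipschitz in $(s,a)$, and satisfies $|J(\pi)-J(\pi')|\le T\eta$.*

*Proof.* Let $\nu_t$ be the law of $s_t$ under $\pi$. Lipschitz functions are dense in $L^1(\nu_t\otimes\lambda)$. For $t\in I$, choose a Lipschitz $f$ that is bounded away from zero and lies within $\eta$ of $\rho_t$ in this space.

Put $Z(s)=\int f(s,a)\,da$ and $\rho_t'=f/Z$. This density is Lipschitz, and
$$\int|\rho'_t-f|\,da=|1-Z(s)|\le\int|f-\rho_t|\,da.$$
Thus $\int\mathrm{TV}(\pi_t,\pi'_t)\,d\nu_t\le\eta$. Replace the stages in $I$ from last to first. When stage $t$ is replaced, $s_t$ still has law $\nu_t$, so the utility changes by at most $\eta$. ∎

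For the last lemma, let $\pi$ have Lipschitz densities from stage $r$ on, and fix menus for every $D$. Let $[s]$ round the observations in $s$ to their cell centers. Let $\alpha^D(a)$ be the menu point of the cell containing $a$.

From stage $r$ on, the strategy $\pi^D$ draws $a$ from $\rho_t(\cdot\mid[s_t])$ and plays $\alpha^D(a)$. The value $D=\infty$ means that nothing is rounded. Write $C_t^D(x,h)$ for the continuation utility at state $x_t=x$ after the record $h=(o_1,a_1,\dots,o_{t-1},a_{t-1})$.

**Lemma B.5.** *Under Assumption 5.1, let $t\ge r$, $(x_n,h_n)\to(x,h)$, and $D_n\to\infty$, where $D_n=\infty$ is allowed. Then $C_t^{D_n}(x_n,h_n)\to C_t^\infty(x,h)$. Moreover, $C_t^\infty$ is Lipschitz in $h$, uniformly in $x$.*

*Proof.* We use a consequence of Skorokhod's representation theorem. Suppose that $\mu_n\to\mu$ weakly on a Polish space, that the Borel functions $f_n$ are uniformly bounded, and that $f_n(u_n)\to f(u)$ whenever $u_n\to u$. Then $\int f_n\,d\mu_n\to\int f\,d\mu$.

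Both claims hold for $C_{T+1}^D=U$. With $s=(h,O_t(x))$,
$$C_t^D(x,h)=\int\rho_t(a\mid[s])\int C_{t+1}^D\big(x',(s,\alpha^D(a))\big)\,P_t\big(dx'\mid x,\alpha^D(a)\big)\,da.$$
By (i), $P_t(\cdot\mid x_n,\alpha^{D_n}(a))\to P_t(\cdot\mid x,a)$ weakly for almost every $a$. For these $a$, the induction hypothesis and the fact above give convergence of the inner integral. The densities converge as well, and dominated convergence proves the first claim.

For $D=\infty$, the record $h$ enters only through $\rho_t$ and $C^\infty_{t+1}$. Both are bounded and Lipschitz in $h$, which proves the second claim. ∎

### B.1. Proof of Theorem 5.1

**Parts (a) and (b).** Part (a) combines Lemmas B.1–B.3. A strategy with Lipschitz densities is $L$-regular for some $L$, so Lemma B.4 gives $\sup_L\ell^L=\ell^{\rm ac}$. For the rest of (b), take $z=2\ln D$ in (a) and apply the Borel–Cantelli lemma for each integer $L$.

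**Part (c).** Let $x_1$ contain all future observations, uniform on $[0,1]^d$, and independent hidden fair bits $\zeta_1,\zeta_2,\dots$. The bits can be encoded as the digits of one uniform number. The utility is $\zeta_m$ if the first coordinate of $a_T$ lies in $I_m=(\frac1{m+1},\frac1m]$, and it is $1/2$ if that coordinate is zero. Every strategy earns $1/2$, so $\ell=\ell^{\rm ac}=0$.

Let $D\ge36$, $n=\lfloor\sqrt D/2\rfloor$, and $r_0=\lfloor\log_2(n-1)\rfloor$. Each of $I_1,\dots,I_n$ has length at least $2/D$, so each is reached by a menu point. Let $n_c$ be the number of trees with the full cell sequence $c$. The verifier can choose $m$ separately for each $c$, and hence
$$\max_g\hat J(g)-\frac12\ \ge\ \frac1{2M}\sum_c\max_{m\le n}S_{c,m}.$$
Given the observations, the $S_{c,m}$ are independent sums of $n_c$ fair signs.

Fix $c$ with $n_c\ge1$, and put $r=\min(n_c,r_0)$. Split its trees into $r$ blocks of size at least $n_c/(2r)$. Call $m$ *good* if all its block sums are nonnegative. This has probability at least $2^{-r}\ge1/(n-1)$. By Khintchine's inequality, a sum $S$ of $b$ fair signs has $\mathbb E|S|\ge\sqrt{b/2}$, so $\mathbb E[S\mid S\ge0]\ge\frac12\sqrt{b/2}$. Hence $\mathbb E[S_{c,m}\mid m\text{ good}]\ge\sqrt{n_cr}/4$.

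Choose the first good $m<n$, or $m=n$ if there is none. In the latter case the conditional mean is zero. Thus
$$\mathbb E\max_{m\le n}S_{c,m}\ge(1-e^{-1})\sqrt{n_cr}/4\ge\sqrt{n_cr}/7.$$
Let $n'$ be the count $n_c$ of the first tree's sequence. Then $\mathbb En'\le1+M/D^d$. Summing over $c$ and applying Markov's inequality gives
$$\mathbb E\ell^{\rm ver}\ \ge\ \frac1{14}\,\mathbb E\min\Big\{1,\sqrt{\frac{r_0}{n'}}\Big\}\ \ge\ \frac1{28}\min\Big\{1,\sqrt{\frac{r_0}{2(1+M/D^d)}}\Big\}.$$
Since $r_0\sim\frac12\log_2D$, this is bounded away from zero along a subsequence whenever (2) fails. As $|\ell^{\rm ver}|\le1$, convergence to zero in probability is then impossible. ∎

### B.2. Proof of Theorem 5.2

Suppose that $\pi$ has densities after stage $t$. We show that it can be given a density in stage $t$ at an arbitrarily small cost. By Lemma B.4, we may assume that its later densities are Lipschitz.

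Let $\pi^n$ draw $a_t$ as $\pi$ does, but then play and remember $a'\sim\varphi_n(\cdot\mid a_t)$ instead. This strategy has a density in stage $t$, and
$$J(\pi^n)=\mathbb E\int\varphi_n(a'\mid a_t)\int C^\infty_{t+1}\big(x',(s_t,a')\big)\,P_t(dx'\mid x_t,a')\,da',$$
where $(x_t,s_t,a_t)$ has its law under $\pi$. By Lemma B.5, replacing $(s_t,a')$ with $(s_t,a_t)$ changes this by $O(1/n)$. Hence
$$J(\pi^n)=\mathbb E\int C^\infty_{t+1}\big(x',(s_t,a_t)\big)\,P^n_t(dx'\mid x_t,a_t)+O(1/n).$$
The integrand is bounded and continuous in $x'$, and it equals $U$ if $t=T$. Condition (ii) and Fatou's lemma give $\liminf_nJ(\pi^n)\ge J(\pi)$. Applying this step for $t=T,\dots,1$ proves $\ell^{\rm ac}=\ell$.

Now take any sequence of menus and any $\pi$ with Lipschitz densities in all stages. Fixing the random numbers of $\pi^D$ in advance exhibits it as a mixture of step strategies. By Lemma B.5 and dominated convergence,
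$$V(\alpha^D)\ge J(\pi^D)\to J(\pi).$$
By Lemma B.4 and $\ell^{\rm ac}=\ell$, such strategies approach $\sup J$. Since $V(\alpha^D)\le\sup J$, we conclude that $V(\alpha^D)-J(\beta_i)\to\ell$ for every sequence of menus.

The iterated limit now follows from the strong law of large numbers. The joint limit follows from Lemma B.1 with $z=2\ln D$ and the Borel–Cantelli lemma. ∎

### B.3. Proof of Proposition 5.1

For a weakly continuous kernel, (i) is immediate. For (ii), let $\varphi_n(\cdot\mid a)$ be uniform on the points of $A_t$ within $1/n$ of $a$.

A threshold kernel is continuous wherever $a\ne y(x)$, which gives (i). For $0<a<1$, spread mass $\theta$ uniformly on $(a,a+1/n)\cap[0,1]$ and mass $1-\theta$ uniformly on $(a-1/n,a)\cap[0,1]$. At the endpoints, use the available side. If $a=y(x)$, the limit is $\theta P^++(1-\theta)P^-$, as required. Otherwise continuity gives (ii).

Under the assumptions of PKB, take the history as the state. Signals and utility are continuous. Products and compositions of weakly continuous kernels are weakly continuous, so each $P_t$ is weakly continuous. ∎

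### B.4. Proof of Proposition 5.2

Under the independent prior, the candidate earns $1/2$ and no action earns more. Thus $\ell=0$.

For $\sigma\in\{0,1\}^n$, define another prior with $o$ uniform. Split $[0,1]$ into $n$ equal intervals. Set $\omega=\sigma_j$ on the left half of the $j$th interval and $\omega=1-\sigma_j$ on its right half. Now $\omega$ is fair but revealed by $o$. The loss is $1/2$ in the first game and $1/4$ in the second.

Choose $\sigma$ uniformly. Then $Q$ draws can be coupled to agree with draws from the independent prior unless two fall in the same interval. This has probability at most $Q^2/n$. Under the independent prior, therefore,
$$\mathbb P(\text{at most }Q\text{ draws are used and }B<1/4)\le\delta+Q^2/n.$$
Let $n\to\infty$ and then $Q\to\infty$. ∎

## Appendix C. Proof of the Certificate for Sequential Auctions

Represent a bid $b$ of bidder $j$ by the key $(b,j)$, and order keys lexicographically. Let $b_{jt}(\xi_j,y)$ be $j$'s bid after the announcements $y=(y_1,\dots,y_{t-1})$. Let $Y_1,\dots,Y_T$ be the winning keys when $i$ abstains. In the actual auction, $i$ observes these keys until the first stage in which its own key exceeds $Y_t$.

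Let $R(y)$ be the set of opponents who have not won in $y$. For such $j$, put
$$E_j(y)=\{\xi:(b_{jr}(\xi,y_{<r}),j)<y_r\text{ for all }r<t\},\qquad q_j(y)=\mathbb P(\xi_j\in E_j(y)).$$
Our sampler treats each $j\in R(y)$ separately. It draws seeds until one lies in $E_j(y)$. It then returns the highest stage-$t$ key among the accepted seeds.

Call the law of its output $K_t(\cdot\mid y)$. Where some $q_j(y)$ vanishes, define $K_t$ using unconditioned seeds. The next lemma shows that this case almost surely does not occur. The product form of the posterior is familiar (see Thoma et al. 2023). What we need in addition is the cost bound.

**Lemma C.1.** *The kernel $K_t$ is a conditional law of $Y_t$ given $Y_{<t}$. On an input distributed as $Y_{<t}$, the sampler uses at most $N-1$ draws in expectation.*

*Proof.* For a set $S$ of at most $N-t$ opponents, let $Y^S$ be the first $t-1$ winning keys when the members of $S$ also abstain. This sequence is independent of $(\xi_j)_{j\in S}$. Induction over the stages shows that
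$$S\subset R(Y_{<t})\iff \xi_j\in E_j(Y^S)\text{ for all }j\in S,\tag{4}$$
and that $Y_{<t}=Y^S$ on this event.

First take $S=\{j\}$. Given $Y^S$, the event (4) has probability $q_j(Y^S)$. Hence $q_j(Y_{<t})>0$ almost surely on it, and
$$\mathbb E\left[\frac{\mathbf 1\{j\in R(Y_{<t})\}}{q_j(Y_{<t})}\right]=\mathbb P\big(q_j(Y^S)>0\big)\le1.$$
Rejection sampling for $j$ takes $1/q_j(y)$ draws on average. Summing over $j$ proves the cost bound.

Next take $|S|=N-t$, so that (4) says $R(Y_{<t})=S$. Given $Y^S$, this is a product event for the independent seeds of $S$. Conditionally on $R(Y_{<t})=S$ and on $Y_{<t}$, these seeds are therefore independent, and each has its prior law conditioned on $E_j(Y_{<t})$. This is the law of the accepted seeds. ∎

Let $p(b,y')$ be the price paid when the bid $b$ beats the key $y'$. Put $W_{T+1}=0$ and $W_t(v,y)=\sup_bQ_t(v,y,b)$, where
$$Q_t(v,y,b)=\int\Big[\mathbf 1\{y'<(b,i)\}\,w_t(v,p(b,y'))+\mathbf 1\{y'>(b,i)\}\,W_{t+1}(v,y,y')\Big]K_t(dy'\mid y).$$

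**Lemma C.2.** *The functions $W_t$ are Borel, and $\sup_\pi J(\pi)=\mathbb EW_1(v_i)$.*

*Proof.* Suppose that $W_{t+1}$ is Borel. Then $Q_t$ is Borel, and it is continuous in $b$ except at atoms of the highest opposing bid. Each atom is a quantile at a rational level, and these quantiles are Borel in $y$.

The supremum can thus be restricted to the rational bids and these countably many quantiles. Hence $W_t$ is Borel, and for each $\eta>0$ there is a Borel choice of an $\eta$-optimal bid.

Before winning, $i$ knows only $Y_{<t}$ and its own seed, which is independent of $Y$. By Lemma C.1 and backward induction, no strategy has continuation utility above $W_t$. The $\eta$-optimal bids lose at most $T\eta$ in total. ∎

**Lemma C.3.** *Let $(y_r,Z_r)$, $r\le m$, be independent copies of a key and a square-integrable real variable. Then*
$$\Big\|\sup_b\Big|\frac1m\sum_{r}\mathbf 1\{y_r>(b,i)\}Z_r-\mathbb E\big[\mathbf 1\{y_1>(b,i)\}Z_1\big]\Big|\Big\|_2\le\frac{4\|Z_1\|_2}{\sqrt m}.$$
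*The same holds with $<$ in place of $>$.*

*Proof.* The supremum is measurable, because it suffices to consider rational bids, sampled bids, and atoms. Symmetrization bounds the left side by twice the norm of $\sup_b|\frac1m\sum_r\epsilon_r\mathbf 1\{y_r>(b,i)\}Z_r|$, with independent fair signs $\epsilon_r$.

Condition on the data and sort the keys. The sums are then partial sums of independent centered variables. Doob's inequality bounds the second moment of their maximal absolute value by $4\sum_rZ_r^2$. Taking expectations proves the claim. ∎

### C.1. Proof of Theorem 6.1

**The estimator.** Set $\hat W_t^0=0$. For $1\le m\le n$, compute $\hat W_t^m(v,y)$ from
$$\hat Q(b)=\operatorname{avg}_{2^m}\Big[\mathbf 1\{y'<(b,i)\}\,w_t(v,p(b,y'))\Big]+\sum_{l=1}^m\operatorname{avg}_{2^{m-l}}\Big[\mathbf 1\{y'>(b,i)\}\,\big(\hat W_{t+1}^l-\hat W_{t+1}^{l-1}\big)(v,y,y')\Big].$$
Here $\operatorname{avg}_r$ averages over $r$ fresh samples $y'\sim K_t(\cdot\mid y)$, each with fresh recursive calls. The same samples serve all $b$. For $t=T$, the sum over $l$ is omitted.

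Let $\hat W_t^m(v,y)$ be $\sup_b\hat Q(b)$, clipped to $[-1,1]$. If $w_t$ is nonincreasing in the price, it suffices to inspect zero, the sampled bids, and their right limits.

Finally, put
$$\hat\ell=\sum_{l=1}^n\operatorname{avg}_{2^{n-l}}\big[(\hat W_1^l-\hat W_1^{l-1})(v_i)\big]-\hat J(\beta_i).$$
These averages use fresh types $v_i$, and $\hat J(\beta_i)$ averages $2^n$ plays of $\beta$.

**The error.** We claim that, for all $(v,y)$ and $0\le m\le n$,
$$\|\hat W_t^m(v,y)-W_t(v,y)\|_2\le\gamma_t2^{-m/2},\qquad\gamma_t=4(12n)^{T-t}.\tag{5}$$
This is clear for $m=0$. Otherwise the error is at most $\sup_b|\hat Q(b)-Q_t(v,y,b)|$.

By Lemma C.3, the fluctuation of the first average contributes at most $4\cdot2^{-m/2}$. For the first price, factor out $w_t(v,b)$ and take $Z=1$. For the second price, take $Z=w_t(v,p)$, which does not depend on $b$. This proves (5) for $t=T$.

Let $t<T$. By induction, the difference at level $l$ has norm at most $(1+\sqrt2)\gamma_{t+1}2^{-l/2}$. By Lemma C.3, the fluctuation of its average contributes at most $4(1+\sqrt2)\gamma_{t+1}2^{-m/2}$.

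The expectations over the levels telescope. Thus $\mathbb E\hat Q(b)$ equals $Q_t(v,y,b)$ with $\mathbb E\hat W_{t+1}^m$ in place of $W_{t+1}$. The bias is at most $\gamma_{t+1}2^{-m/2}$, uniformly in $b$. Now (5) follows from
$$4+4(1+\sqrt2)n\gamma_{t+1}+\gamma_{t+1}\le12n\gamma_{t+1}.$$
The same decomposition applies to $\hat\ell$, without a supremum. It gives
$$\|\hat\ell-\ell\|_2\le\big((1+\sqrt2)n\gamma_1+\gamma_1+1\big)2^{-n/2}\le2(12n)^T2^{-n/2}.$$

**The cost.** Computing $\hat W_t^m$ takes at most $\kappa_t2^m$ sampler calls, where $\kappa_t=(4n)^{T-t}$. This is clear for $t=T$, and for $t<T$,
$$2^m+\sum_{l=1}^m2^{m-l}\big(1+\tfrac32\kappa_{t+1}2^l\big)\le\big(2+\tfrac32n\kappa_{t+1}\big)2^m\le\kappa_t2^m.$$
Likewise, $\hat\ell$ takes at most $(4n)^T2^n$ sampler calls and type draws together.

The shape of the recursion does not depend on the sampled values. Each call to $K_t$ therefore receives an input whose marginal law is that of $Y_{<t}$. By Lemma C.1, it costs at most $N-1$ draws in expectation. Adding $N2^n$ draws for $\hat J(\beta_i)$ proves the cost bound.

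Choose the least $n$ for which the error bound is at most $\varepsilon/2$. Then $n=O_T(\log(1/\varepsilon))$ and $2^n=O_T(\varepsilon^{-2}n^{2T})$. One run errs by more than $\varepsilon$ with probability at most $1/4$. The median of $O(\log(1/\delta))$ independent runs has the stated guarantee.

**The lower bound.** Let $i$ have the lowest index, let $w_t(v,p)=1-p$, and let $\beta_i$ always bid zero. Then $J(\beta_i)=0$. In the first stage, one opponent bids its type, which is zero with probability $q$ and one otherwise. The other opponents bid zero. In later stages, all opponents bid one. Under either price rule, $\ell=q$.

An estimator with the stated guarantee distinguishes $q=1/2$ from $q=1/2+3\varepsilon$ with error probability at most $\delta$. Let $\mathrm{kl}$ denote the relative entropy between Bernoulli laws. By Wald's identity and the data processing inequality, the expected number of draws at $q=1/2$ is at least
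$$\frac{\mathrm{kl}(\delta,1-\delta)}{\mathrm{kl}(1/2,\,1/2+3\varepsilon)}=\Omega\big(\varepsilon^{-2}\log(1/\delta)\big).\qquad∎$$
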